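# Prior Hacking and Process Hacking Have the Same Price: A Variational Principle for Quantum Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical Schrödinger bridge minimizes a relative entropy. Aw and Sidajaya obtained quantum bridges by hacking the prior of the Petz map, and asked for an optimization principle behind them. We give one, after allowing the prior to be correlated with a catalyst. Let $\mathcal E$ be a finite-dimensional channel, with $\mathcal E[\mathbb 1]$ and the states $\rho,\omega$ of full rank. Let $\Sigma$ be the supremum of $D(\omega\otimes\mu\|\mathcal E[\gamma])-D(\rho\otimes\mu\|\gamma)$ over catalyst states $\mu$ and joint priors $\gamma$. We prove that $\Sigma$ is the minimum of a convex program over matrix-valued analytic functions, which involves no catalyst and only one copy of $\mathcal E$. When $\Sigma$ is finite, as it is whenever the Choi matrix is positive definite, the minimizer is unique and defines a channel $\mathcal F$ with $\mathcal F[\rho]=\omega$. Along every maximizing sequence of priors, the Petz maps, rotated by suitable angles tending to zero, converge to the Petz map of $\mathcal F$. If a prior without a catalyst is optimal, $\mathcal F$ is exactly the inference-consistent bridge of Aw and Sidajaya. Finally, $\Sigma$ is the sharp exponential cost of steering many copies of the process from a purification of $\rho$ to $\omega$ by postselection.

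## I. Introduction

An agent who wants to keep a conclusion despite awkward evidence has two excuses. One is that their prior was not what we thought. The other is that the process behind the evidence did something improbable. Aw and Sidajaya [1] call the first *prior hacking*. For classical channels they show that it is dual to the second, which amounts to constructing a Schrödinger bridge [2].

Classically, both sides of this duality are optimization problems. That is why the bridge is unique and why it measures the probability of a fluctuation. In the quantum regime, Bayes' rule becomes the Petz map [3], and the duality picks out an *inference-consistent* bridge for each hacked prior. However, the prior is obtained from a topological argument. It comes with no uniqueness theorem and no quantity that it optimizes. Finding an optimization principle is the first open problem of [1]. Georgiou and Pavon had raised the same issue for quantum bridges in general [4].

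Several neighbouring results are known. Friedland proved that bridges exist for positivity improving channels [5]. The capacities of Gurvits [6] and Franks [7] give variational descriptions of doubly stochastic and triangular operator scalings. One can also minimize the Umegaki entropy over states with given marginals [8], but the answer then depends on a reference input that drops out classically [1, Appendix E]. Other approaches apply the classical theory to measurement records [9, 10]. To our knowledge, none of these gives a variational principle for the hacking of the Petz map between general states.

This work does so by letting the prior be correlated with a catalyst, whose state is the same in the evidence and in the conclusion. Section II recalls the classical pattern. Section III establishes its quantum counterpart for finite-dimensional channels, with $\rho$, $\omega$ and $\mathcal E[\mathbb 1]$ of full rank.

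- The largest apparent violation $\Sigma$ of data processing equals the minimum of a single-copy convex program (Theorem 1).
- If $\Sigma<\infty$, the program has one solution, and it defines a bridge. Nearly optimal priors nearly solve the hacking problem, on average over rotations of the Petz map, and they all lead to this bridge (Theorem 2).
- The same number $\Sigma$ is the sharp threshold for hacking the process by postselection (Theorem 3).

We borrow several ideas. Priors on enlarged systems were studied by Liu, Scarani and Bai [11], who trace out the extra system. Our objective resembles the amortized channel divergence [12] and the multi-letter exponents of zero-rate hypothesis testing [13]. Rotated Petz maps and the interpolation argument of Appendix B come from recoverability theory [14]. Interpolation has been used to find the asymptotics of $K$-functionals of tensor powers in [15]. Appendix E adapts to a dual problem the amplification strategy behind the recent channel Stein lemmas [16]; see also [17].

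## II. Classical Setting

Let $E(y|x)>0$ be a stochastic matrix, $p$ a conclusion and $q$ the evidence, both of full support. Write $\hat E_\gamma$ for the Bayes map with prior $\gamma$, and set $D_p(F\|E)=\sum_xp(x)D(F(\cdot|x)\|E(\cdot|x))$. If $Fp=q$, expanding the relative entropy of the two joint distributions in both orders gives

$$D_p(F\|E)-\big[D(q\|E\gamma)-D(p\|\gamma)\big]=D_q(\hat F_p\|\hat E_\gamma).\tag{1}$$

The right side vanishes when $F$ is the Schrödinger bridge and $\gamma$ is the hacked prior [1, Theorem 3]. Hence

$$\max_\gamma\big[D(q\|E\gamma)-D(p\|\gamma)\big]=\min_{F:\,Fp=q}D_p(F\|E).\tag{2}$$

This is the usual duality of the Schrödinger problem [2], read in Bayesian terms. If $q=Ep$, data processing makes the bracket nonpositive. Otherwise, the hacked prior is the one that exposes the mismatch most strongly.

Three features are to be carried over. The two optimal values agree. The duality gap controls the distance between the two Bayes maps. Finally, by Sanov's theorem, the common value is the exponential cost of observing the fluctuation $p\to q$.

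## III. Quantum Setting

### A. Catalytic Priors

Let $\mathcal E[\cdot]=\sum_{i=1}^kK_i\cdot K_i^\dagger$ be a channel from $A$ to $B$, with linearly independent Kraus operators. Throughout, we make the following assumption.

> **(A)** The systems are finite-dimensional, and $\mathcal E[\mathbb 1]$, the conclusion $\rho$ and the evidence $\omega$ have full rank.

Logarithms are natural, $S$ is the von Neumann entropy, and $D$ is the Umegaki relative entropy. We write $\|\cdot\|_p$ for Schatten norms and $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. Identity maps on extra systems are suppressed.

A *catalytic prior* $(\gamma,\mu)$ consists of a finite-dimensional system $R$, an operator $\gamma>0$ on $AR$, and a state $\mu$ on $R$. It is *ordinary* if $R$ is trivial. The normalization of $\gamma$ will not matter. With $\sigma=\mathcal E[\gamma]$, its rotated Petz maps are

$$\hat{\mathcal E}^t_\gamma[Z]=\gamma^{\frac{1-it}2}\,\mathcal E^\dagger\big[\sigma^{-\frac{1-it}2}Z\sigma^{-\frac{1+it}2}\big]\,\gamma^{\frac{1+it}2},\tag{3}$$

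and $\hat{\mathcal E}_\gamma=\hat{\mathcal E}^0_\gamma$ is the Petz map.

In [1], an ordinary prior is hacked if $\hat{\mathcal E}_\gamma[\omega]=\rho$. Its inference-consistent bridge is the channel with Kraus operators $\sqrt\omega\,\sigma^{-1/2}K_i\sqrt\gamma\,\rho^{-1/2}$. For a catalytic prior, the corresponding goal is to send $\omega\otimes\mu$ to $\rho\otimes\mu$.

The left side of Eq. (2) suggests the definitions

$$\Delta(\gamma,\mu)=D(\omega\otimes\mu\|\sigma)-D(\rho\otimes\mu\|\gamma),\qquad\Sigma=\sup_{R,\gamma,\mu}\Delta(\gamma,\mu).\tag{4}$$

These depend only on $(\mathcal E,\rho,\omega)$, so no reference input has to be chosen.

### B. The Variational Principle

For a tuple $M=(M_1,\dots,M_k)$ of operators from $B$ to $A$, put $\mathcal W_M[X]=\sum_iK_iXM_i$ and

$$N_0(M)=\sup_{\|X\|_2\le1}\|\mathcal W_M[X]\|_2,\qquad N_1(M)=\Big\|\sum_iM_iM_i^\dagger\Big\|_\infty^{1/2},\qquad T(M)=\langle\sqrt\omega,\mathcal W_M[\sqrt\rho]\rangle.\tag{5}$$

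Both $N_0$ and $N_1$ are norms, and $|T|\le N_0$.

A *path* is a bounded analytic function $M(z)$ on the strip $0<\operatorname{Re}z<1$, with values in such tuples. It is *admissible* if its boundary values satisfy

$$N_0(M(it))\le1,\qquad N_1(M(1+it))\le1\qquad\text{for almost every }t.\tag{6}$$

On the right edge, the $M_i^\dagger$ are the Kraus operators of a trace-non-increasing map from $A$ to $B$. This is the candidate bridge. The condition on the left edge ties the candidate to $\mathcal E$. The *cost* of an admissible path is

$$I(M)=S(\rho)-S(\omega)+\lim_{\theta\downarrow0}\frac2\theta\big[1-\operatorname{Re}T(M(\theta))\big].\tag{7}$$

The limit exists in $(-\infty,\infty]$, as shown in Appendix B. The constraints are convex and the cost is affine. Section III E shows that $I$ extends the classical objective $D_p(F\|E)$.

**Theorem 1.** *Under (A),*

$$\Sigma=\min_{M\ \mathrm{admissible}}I(M).\tag{8}$$

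*This value is finite if and only if some tuple $M$ has $N_0(M)\le1$ and $T(M)=1$. In particular, it is finite if the Choi matrix of $\mathcal E$ is positive definite.*

*Proof.* See Appendices A–C. ∎

The finiteness criterion is a semidefinite feasibility problem. A positive definite Choi matrix is the generic case, although it is a stronger condition than being positivity improving.

### C. Quantum Schrödinger Bridges and Prior Hacking

We next turn to the analogue of Eq. (1). Let $\beta(t)=\frac\pi2(1+\cosh\pi t)^{-1}$, which is a probability density on $\mathbb R$.

**Theorem 2.** *Assume (A) and $\Sigma<\infty$.*

1. *The minimizer $M^\circ$ in Eq. (8) is unique and extends analytically to $0<\operatorname{Re}z<2$. For every real $t$, the map*
$$\mathcal F_t[\cdot]=\sum_iM_i^\circ(1+it)^\dagger\cdot M_i^\circ(1+it)\tag{9}$$
*is a channel with $\mathcal F_t[\rho]=\omega$. We call $\mathcal F=\mathcal F_0$ the variational bridge.*

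2. *Every catalytic prior, with gap $\varepsilon=\Sigma-\Delta(\gamma,\mu)$, satisfies*
$$\int\beta(t)\,\big\|\hat{\mathcal E}^t_\gamma[\omega\otimes\mu]-\rho\otimes\mu\big\|_1^2\,dt\le4\varepsilon,\tag{10}$$
$$\int\beta(t)\,\big\|\hat{\mathcal E}^t_\gamma[\,\cdot\otimes\mu]-\widehat{(\mathcal F_t)}_\rho[\cdot]\otimes\mu\big\|_\diamond^2\,dt\le4\|\omega^{-1}\|_\infty\,\varepsilon.\tag{11}$$

3. *For every sequence with $\Delta(\gamma_m,\mu_m)\to\Sigma$, there are angles $t_m\to0$ such that*
$$\big\|\hat{\mathcal E}^{t_m}_{\gamma_m}[\,\cdot\otimes\mu_m]-\hat{\mathcal F}_\rho[\cdot]\otimes\mu_m\big\|_\diamond\to0.\tag{12}$$

*Proof.* See Appendix D. ∎

Equation (10) says that maximizing $\Delta$ hacks the prior, with an error bound that involves no dimension. Equation (12) is the asymptotic form of the inference-consistency relation $\hat{\mathcal F}_\rho=\hat{\mathcal E}_\gamma$ of [1]. Different maximizing sequences may use unrelated catalysts, yet they induce the same inference from $B$ to $A$. In particular, $\mathcal F$ does not depend on the choice of Kraus operators.

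When an ordinary prior is optimal, neither limits nor rotations are needed.

**Corollary 1.** *Under (A), an ordinary prior $\gamma$ attains $\Sigma$ if and only if the path*

$$M_i^\gamma(z)=\rho^{-1/2}\gamma^{1-z/2}K_i^\dagger\,\sigma^{z/2-1}\sqrt\omega\tag{13}$$

*is admissible. In that case $\hat{\mathcal E}^t_\gamma[\omega]=\rho$ for all $t$, and $\mathcal F$ is the inference-consistent bridge of $\gamma$.*

The variational bridge also keeps several familiar classical properties.

**Corollary 2.** *Under (A), the following hold.*

1. *$\Sigma\ge D(\omega\|\mathcal E[\rho])$. If $\omega=\mathcal E[\rho]$, then $\Sigma=0$ and $\mathcal F=\mathcal E$.*
2. *$\Sigma$ is additive under tensor products of problems. When it is finite, the bridge of the product is the product of the bridges.*
3. *On channels with positive definite Choi matrix, $\Sigma$ and $\mathcal F$ depend continuously on $(\mathcal E,\rho,\omega)$.*

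Both corollaries are proved in Appendix D.

### D. Process Hacking

It remains to identify $\Sigma$ as the cost of a fluctuation. Let $\psi$ purify $\rho$ on $AA'$, and let $\operatorname{Fid}(a,b)=\|\sqrt a\sqrt b\|_1$. Define

$$f_n(r)=\max_{\mathcal G}\operatorname{Fid}\big(\mathcal G[\psi^{\otimes n}],\omega^{\otimes n}\big),\qquad\mathcal G\le e^{nr}(\mathcal E\otimes\operatorname{Tr}_{A'})^{\otimes n}.\tag{14}$$

Here $\mathcal G$ ranges over trace-non-increasing completely positive maps from $(AA')^n$ to $B^n$, and the order is that of complete positivity.

Such a map is $e^{nr}$ times the postselection of an event on the channel's environment and on $A'$. Fidelity close to one means that the event has probability close to $e^{-nr}$ and leaves an output close to $\omega^{\otimes n}$. Since $\mathcal G$ cannot increase the trace, no other preparation makes the event more probable than $e^{-nr}$. This last requirement takes the place of holding the classical input marginal fixed.

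**Theorem 3.** *Under (A), $f_n(r)\to1$ for every $r>\Sigma$, and $f_n(r)\to0$ exponentially fast for every $r<\Sigma$.*

*Proof.* See Appendix E. ∎

Thus, when $\Sigma$ is finite, the likeliest event of this kind has probability $e^{-n\Sigma+o(n)}$. The theorem concerns this value; it does not assert that the optimal $\mathcal G$ is a tensor power of $\mathcal F$.

### E. Notable Classes of Channels

**Classical channels with coherent data.** Let $K_{yx}=\sqrt{E(y|x)}\,|y\rangle\langle x|$ with $E(y|x)>0$. Let $\rho,\omega$ be any full-rank states, with diagonals $p,q$. For a positive stochastic matrix $F$ with $Fp=q$, put $w_{yx}=F(y|x)/(E(y|x)q_y)$ and

$$M_{yx}(z)=\sqrt{F(y|x)/q_y}\;w_{yx}^{(1-z)/2}\,\rho^{(1-z)/2}|x\rangle\langle y|\sqrt\omega.$$

On the right edge, $\sum M_{yx}M_{yx}^\dagger=\mathbb 1$. On the left edge, set $a_x=\langle x|X\rho^{(1-it)/2}|x\rangle$. Cauchy–Schwarz gives

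$$\|\mathcal W_{M(it)}[X]\|_2^2\le\sum_y\frac1{q_y}\Big(\sum_xF(y|x)|a_x|\Big)^2\le\sum_x\frac{|a_x|^2}{p_x}\le\|X\|_2^2,$$

so the path is admissible. Moreover,

$$T(M(z))=\sum_{x,y}F(y|x)\,w_{yx}^{-z/2}\langle x|\rho^{1-z/2}|x\rangle.$$

Differentiating at zero yields $I(M)=D_p(F\|E)+S(q)-S(\omega)$.

Now take $F$ to be the classical bridge. By Eq. (A2) below, $\Sigma$ depends on $\rho$ only through $p$, since the outputs of $\mathcal E^\dagger$ are diagonal. For diagonal $\rho$, the classical hacked prior has $\Delta=I(M)$ by Eq. (2). Hence, for all full-rank $\rho$ and $\omega$,

$$\Sigma=D_p(F\|E)+S(q)-S(\omega),\qquad\mathcal F[X]=\sum_{x,y}F(y|x)\langle x|X|x\rangle\,\frac{\sqrt\omega|y\rangle\langle y|\sqrt\omega}{q_y}.\tag{15}$$

The price is the classical one plus the relative entropy of coherence of the evidence. For diagonal data we recover the classical bridge.

**Catalysts are needed.** In the preceding example, take qubits, an invertible $E$, a non-diagonal $\rho$, and a diagonal $\omega\ne\mathcal E[\rho]$. Suppose that an ordinary $\gamma$ were optimal. Since $\sigma$ and $\omega$ commute, Corollary 1 gives $\gamma^{-it/2}\rho\gamma^{it/2}=\rho$ for all $t$.

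Then $\gamma^{-1}\rho=\mathcal E^\dagger[\sigma^{-1}\omega]$ is diagonal and commutes with $\rho$, so it is a scalar. Invertibility of $E$ makes $\sigma^{-1}\omega$ a scalar as well. This forces $\omega=\mathcal E[\rho]$, a contradiction.

**Maximally mixed data.** Let $\rho=\omega=\mathbb 1/d$. Suppose that $\gamma$ attains Gurvits' capacity $\operatorname{cap}\mathcal E=\inf_\gamma\det\mathcal E[\gamma]/\det\gamma$, so that $\mathcal E^\dagger[\sigma^{-1}]=\gamma^{-1}$. The path (13) then satisfies the right-edge condition. It satisfies the left-edge condition exactly when $X\mapsto\mathcal E[X\gamma]\sigma^{-1}$ is a Hilbert–Schmidt contraction. In that case $\Sigma=-\frac1d\log\operatorname{cap}\mathcal E$, and $\mathcal F$ is a doubly stochastic scaling of $\mathcal E$.

## IV. Concluding Discussion

### The Price of Keeping a Conclusion

Under (A), the two excuses of the Introduction cost the same. The most that a catalytic prior can inflate the discrepancy between evidence and conclusion is the exponent of the likeliest fluctuation, in the sense of Eq. (14), that reconciles them. When this price is finite, optimization takes over the role of the topological argument in [1], and it also selects a unique bridge.

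The principle does not say that every hacked prior of [1] is optimal, and Section III E shows that this is false. Nor do we claim that $\mathcal F$ is always an operator scaling of $\mathcal E$. Corollary 1 identifies exactly when an ordinary prior suffices.

### Avenues for Future Work

First, Eq. (12) uses rotations that tend to zero. We do not know whether some maximizing sequence always works with $t_m=0$. Second, the program (8) is infinite-dimensional, and we have not bounded the cost of discretizing it or the size of the catalyst needed for a given gap. Third, channels with $\Sigma=\infty$ have no variational bridge in our sense, and it would be interesting to find a substitute for them.

## Appendix A: Preliminaries

It is convenient to remove the entropies from $\Delta$. Set

$$c(\gamma,\mu)=\operatorname{Tr}[(\rho\otimes\mu)\log\gamma]-\operatorname{Tr}[(\omega\otimes\mu)\log\sigma],\qquad\bar c=\bar c_{\mathcal E}(\rho,\omega)=\sup c,\tag{A1}$$

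and $J(M)=I(M)-S(\rho)+S(\omega)$. Then $c=\Delta-S(\rho)+S(\omega)$, so Eq. (8) reads $\bar c=\min J$.

We may always take $\mu$ pure: purify it and replace $\gamma$ by $\gamma\otimes\mathbb 1$. Appendices A–C apply to every completely positive $\mathcal E$ with $\mathcal E[\mathbb 1]>0$ and $\mathcal E^\dagger[\mathbb 1]>0$. This will allow us to use them for $\mathcal E^\dagger$.

**Lemma 1.** *The quantity $\bar c$ is additive under tensor products, and*

$$\bar c_{\mathcal E}(\rho,\omega)+S(\rho)-S(\omega)=\bar c_{\mathcal E^\dagger}(\omega,\rho).\tag{A2}$$

*Proof.* Product priors give superadditivity. Conversely, take $\gamma$ on $A_1A_2R$, and add and subtract $\operatorname{Tr}[(\omega_1\otimes\rho_2\otimes\mu)\log\mathcal E_1[\gamma]]$ in $c$. One resulting difference is a value of $c$ for $\mathcal E_1$, with catalyst $\rho_2\otimes\mu$. The other is a value of $c$ for $\mathcal E_2$, with prior $\mathcal E_1[\gamma]$ and catalyst $\omega_1\otimes\mu$. This proves additivity.

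For Eq. (A2), recall that the measured relative entropy satisfies

$$D_{\rm meas}(a\|b)=\sup_{\Gamma>0}\{\operatorname{Tr}a\log\Gamma-\log\operatorname{Tr}b\Gamma\}\le D(a\|b),$$

and that $D_{\rm meas}(a^{\otimes n}\|b^{\otimes n})=nD(a\|b)-o(n)$ for $b>0$ [18]. Fix $(\gamma,\mu)$ with $\mu$ pure. Write $\rho_n,\omega_n,\gamma_n,\sigma_n$ for the tensor powers of $\rho\otimes\mu,\ \omega\otimes\mu,\ \gamma,\ \sigma$, and let $\mathcal E_n=\mathcal E^{\otimes n}$. There are $\Gamma_n>0$ with

$$-nS(\omega)-\operatorname{Tr}\omega_n\log\sigma_n\le\operatorname{Tr}\omega_n\log\Gamma_n-\log\operatorname{Tr}\sigma_n\Gamma_n+o(n).$$

Using $\gamma_n$ as the trial operator for $D_{\rm meas}(\rho_n\|\mathcal E_n^\dagger[\Gamma_n])$ gives

$$\operatorname{Tr}\rho_n\log\gamma_n-\log\operatorname{Tr}\sigma_n\Gamma_n\le-nS(\rho)-\operatorname{Tr}\rho_n\log\mathcal E_n^\dagger[\Gamma_n].$$

Add the two inequalities, use additivity for $\mathcal E^\dagger$, and divide by $n$. This gives "$\le$" in Eq. (A2). Exchanging $\mathcal E$ and $\mathcal E^\dagger$ gives "$\ge$". ∎

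## Appendix B: The Duality Gap

Let $g$ be bounded and analytic on the strip, and put $u=1-\operatorname{Re}g$. Suppose that $u(it)\ge0$ almost everywhere. The Poisson formula for the strip gives

$$h_g(\theta):=\frac{2\pi\,u(\theta)}{\sin\pi\theta}=\int\frac{\pi\,u(it)\,dt}{\cosh\pi t-\cos\pi\theta}+\int\frac{\pi\,u(1+it)\,dt}{\cosh\pi t+\cos\pi\theta}.\tag{B1}$$

The first integral is nonnegative and increases as $\theta$ decreases. The second equals $2\int\beta(t)u(1+it)\,dt+O(\theta^2)$. Thus $h_g(0^+)$ exists in $(-\infty,\infty]$, and

$$h_g(0^+)\ge2\int\beta(t)\,u(1+it)\,dt,\qquad h_g(\vartheta)\le h_g(\theta)+C\vartheta^2\quad(0<\theta\le\vartheta\le\tfrac12).\tag{B2}$$

The constant $C$ depends only on a bound for $|u(1+it)|$. For an admissible path and $g=T\circ M$, we have $J(M)=h_g(0^+)$, and $C$ can be chosen independently of the path.

For a catalytic prior with pure $\mu$, define

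$$X=\sqrt\rho\otimes|\mu\rangle,\qquad Y=\sqrt\omega\otimes|\mu\rangle,\qquad P_i(z)=\gamma^{z/2}K_i^\dagger\sigma^{-z/2}.$$

Here $X$ maps $A$ to $AR$, and $Y$ maps $B$ to $BR$. The $P_i(1-it)$ are Kraus operators of $\hat{\mathcal E}^t_\gamma$, so $\sum_iP_i(1-it)^\dagger P_i(1-it)=\mathbb 1$. On operators from $A$ to $AR$, the map $\mathcal W_M$ acts as a direct sum of copies of itself, and therefore still has norm $N_0(M)$.

**Lemma 2.** *For every admissible path and every catalytic prior with pure $\mu$,*

$$\int\beta(t)\sum_i\big\|P_i(1-it)Y-XM_i(1+it)\big\|_2^2\,dt\le J(M)-c(\gamma,\mu).\tag{B3}$$

*Proof.* Assume $J(M)<\infty$, and consider the bounded analytic function

$$G(z)=\big\langle\sigma^{-\bar z/2}Y,\mathcal W_{M(z)}[\gamma^{z/2}X]\big\rangle=\sum_i\big\langle P_i(\bar z)Y,XM_i(z)\big\rangle.$$

The first expression shows that $|G(it)|\le1$. On the right edge, $\sum_i\|P_i(1-it)Y\|_2^2=1$ and $\sum_i\|XM_i(1+it)\|_2^2\le1$. The sum in Eq. (B3) is therefore at most $2[1-\operatorname{Re}G(1+it)]$. By Eq. (B2), the left side of Eq. (B3) is at most $h_G(0^+)$.

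To compute $h_G(0^+)$, choose $\kappa$ with $N_0\le\kappa N_1$. The three-lines theorem gives $N_0(M(\theta))\le\kappa^\theta$, while finite cost gives $\operatorname{Re}T(M(\theta))\to1$. Consequently,

$$\mathcal W_{M(\theta)}[X]\to Y,\qquad\mathcal W_{M(\theta)}^\dagger[Y]\to X\qquad(\theta\downarrow0).$$

Expanding $\gamma^{\theta/2}$ and $\sigma^{-\theta/2}$ to first order now yields

$$G(\theta)=T(M(\theta))+\frac\theta2\,c(\gamma,\mu)+o(\theta).$$

Hence $h_G(0^+)=J(M)-c(\gamma,\mu)$. ∎

In particular, $\bar c\le J(M)$ for every admissible path.

## Appendix C: Proof for Theorem 1

The reverse inequality requires us to construct priors. We build them on many copies, and return to one copy through Lemma 1.

We use $N_0,N_1$ also for the norms associated with $\mathcal E^{\otimes n}$, and write $N_0^*,N_1^*$ for their duals. The norm $N_0(M)$ is the operator norm of $\mathcal W_M$, and $N_1(M)$ is that of the row $[M_1\cdots M_k]$. Both representations respect tensor products. By Hahn–Banach, a functional is represented in either one by an operator whose trace norm equals its dual norm. It follows that

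$$N_j^*(U\otimes V)\le N_j^*(U)\,N_j^*(V),\qquad j=0,1.\tag{C1}$$

The dual of a maximum of two norms is the infimal convolution of their duals, so

$$\phi_n(r):=\max_{\substack{N_0(M)\le1\\N_1(M)\le e^{nr/2}}}|T^{\otimes n}(M)|=\min_{U+V=T^{\otimes n}}\big\{N_0^*(U)+e^{nr/2}N_1^*(V)\big\}.\tag{C2}$$

Note that $\phi_n(r)\le1$.

### 1. Constructing a prior

**Lemma 3.** *For each real $r$ there is a constant $C_r$, independent of $n$, with the following property. If $T^{\otimes n}=U+V$ with $N_0^*(U)\le\epsilon\le1$ and $N_1^*(V)\le e^{-nr/2}$, then*

$$\bar c\ge r-C_r\sqrt\epsilon-\frac{\log6}n.$$

*Proof.* Choose $a\ge0$ with $e^{-a}\le\mathcal E[\mathbb 1]\le e^a$, and put $b=a+|r|$. For the rest of the proof, $\mathcal E,K_i,\rho,\omega$ denote the $n$-copy objects.

Hahn–Banach and the singular value decomposition give a finite sum

$$U(M)=\sum_{j\ge1}\langle Y_j,\mathcal W_M[X_j]\rangle,\qquad\sum_j\|X_j\|_2^2=\sum_j\|Y_j\|_2^2\le\epsilon.$$

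Let $R$ have basis $|0\rangle,|1\rangle,\dots$, and take $\mu=|0\rangle\langle0|$. Set

$$\tilde X=\sqrt\rho\otimes|0\rangle+\sum_jX_j\otimes|j\rangle,\qquad\tilde Y=\sqrt\omega\otimes|0\rangle-\sum_jY_j\otimes|j\rangle.$$

Then $V(M)=\sum_i\operatorname{Tr}[\tilde Y^\dagger K_i\tilde XM_i]$. Thus $N_1^*(V)$ is the trace norm of the column with blocks $\tilde Y^\dagger K_i\tilde X$. By polar decomposition,

$$N_1^*(V)=\operatorname{Fid}\big(\tilde X\tilde X^\dagger,\mathcal E^\dagger[\tilde Y\tilde Y^\dagger]\big).$$

Normalize $\tilde X\tilde X^\dagger$ and $\tilde Y\tilde Y^\dagger$ to states $\tilde\rho$ and $\tilde\omega$. This can only decrease the fidelity. Comparing purifications shows that

$$\|\tilde\rho-\rho\otimes\mu\|_1\le2\sqrt\epsilon,\qquad\|\tilde\omega-\omega\otimes\mu\|_1\le2\sqrt\epsilon.$$

Alberti's formula [19] states that $\operatorname{Fid}(x,y)^2=\inf_{\gamma>0}\operatorname{Tr}[x\gamma^{-1}]\operatorname{Tr}[y\gamma]$ for $x,y\ge0$. It supplies $\gamma_0>0$ with

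$$\operatorname{Tr}\tilde\rho\,\gamma_0^{-1}=1,\qquad\operatorname{Tr}\tilde\omega\,\mathcal E[\gamma_0]\le2e^{-nr}.$$

Truncate its spectrum by setting $\gamma=\min(\gamma_0,1)+e^{-nb}$, and let $\sigma=\mathcal E[\gamma]$. Since $\gamma^{-1}\le\gamma_0^{-1}+1$ and $\gamma\le\gamma_0+e^{-nb}$, we have

$$\operatorname{Tr}\tilde\rho\,\gamma^{-1}\le2,\qquad\operatorname{Tr}\tilde\omega\,\sigma\le3e^{-nr}.$$

Jensen's inequality then gives

$$\operatorname{Tr}\tilde\rho\log\gamma-\operatorname{Tr}\tilde\omega\log\sigma\ge nr-\log6.$$

Both $\log\gamma$ and $\log\sigma$ have norm at most $n(a+b+1)$. Replacing $\tilde\rho,\tilde\omega$ by $\rho\otimes\mu,\ \omega\otimes\mu$ therefore changes the left side by at most $4n(a+b+1)\sqrt\epsilon$. After this replacement, it is at most $n\bar c$ by Lemma 1. ∎

### 2. Returning to one copy

For $0<\theta<1$, let $Q_\theta=\sup|T(M(\theta))|$ over admissible paths.

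We use Calderón's duality theorem [20, Corollary 4.5.2]. For two norms on a finite-dimensional space, the dual of their complex interpolation norm equals the complex interpolation norm of their duals. Hence, for each $\delta>0$, there is a functional-valued function $\tau(z)$, analytic on the strip and bounded and continuous on its closure, with

$$\tau(\theta)=T,\qquad N_j^*(\tau(j+it))\le Q_\theta+\delta\quad(j=0,1).$$

For $M$ feasible in Eq. (C2), apply the three-lines theorem to $\tau(z)^{\otimes n}(M)$, using Eq. (C1). Letting $\delta\to0$ gives

$$\phi_n(r)\le\big(e^{\theta r/2}Q_\theta\big)^n.\tag{C3}$$

If $r>\bar c$, Lemma 3 shows that $\phi_n(r)$ cannot tend to zero. Equation (C3) then forces $Q_\theta\ge e^{-\theta r/2}$. Since $1-e^{-x}\le x$, we obtain

$$\ell:=\liminf_{\theta\downarrow0}\frac2\theta(1-Q_\theta)\le\bar c.$$

This inequality is trivial when $\bar c=\infty$.

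### 3. Attainment and finiteness

Suppose that $\ell<\infty$. After adjusting phases, choose $\theta_m\downarrow0$ and admissible paths $M^m$ with $h_{T\circ M^m}(\theta_m)\to\ell$.

Their boundary values are uniformly bounded, so a subsequence converges weak-$*$ on the boundary and locally uniformly inside. The limit $M^\circ$ is admissible because the constraints are closed and convex. By Eq. (B2), for each fixed $\vartheta\le\frac12$,

$$h_{T\circ M^\circ}(\vartheta)\le\ell+C\vartheta^2.$$

Letting $\vartheta\downarrow0$ and using Lemma 2, we find $\bar c\le J(M^\circ)\le\ell\le\bar c$.

If instead $\ell=\infty$, then $\bar c=\infty$, and every path has infinite cost. In both cases,

$$\bar c=\ell=\min_MJ(M),\tag{C4}$$

which is Eq. (8).

If a path has finite cost, any limit point of $M(\theta)$ as $\theta\downarrow0$ satisfies $N_0\le1$ and $T=1$, by the proof of Lemma 2. Conversely, given such a tuple $M$, the path $N_1(M)^{-z}M$ is admissible and has finite cost.

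Finally, if the Choi matrix is positive definite, the $K_i$ span all operators from $A$ to $B$. Every linear map from operators on $A$ to operators on $B$ is then of the form $\mathcal W_M$. We may choose $\mathcal W_M[\cdot]=\langle\sqrt\rho,\cdot\rangle\sqrt\omega$. ∎

## Appendix D: Proofs for Theorem 2 and the Corollaries

### 1. Proof for Theorem 2

**Uniqueness and continuation.** Take a maximizing sequence with pure $\mu_m$, and any minimizer $M^\circ$. Define the entire functions

$$L_i^m(z)=\rho^{-1/2}\,\langle\mu_m|P_i^m(2-z)|\mu_m\rangle\,\sqrt\omega.$$

Applying $\langle\mu_m|$ inside Eq. (B3) shows that

$$L^m(1+it)\to M^\circ(1+it)\quad\text{in }L^2(\beta\,dt).\tag{D1}$$

Any two minimizers therefore agree almost everywhere on the right edge. Being bounded and analytic, they coincide.

We have $\|P_i^m(it)\|_\infty=\|K_i\|_\infty$ and $\|P_i^m(1+it)\|_\infty\le1$. By the three-lines theorem, the $L^m$ are uniformly bounded on $1\le\operatorname{Re}z\le2$. A weak-$*$ limit of their boundary values defines a bounded analytic function on that strip. By Eq. (D1), it agrees with $M^\circ$ almost everywhere on $\operatorname{Re}z=1$. Morera's theorem and dominated convergence join the two functions into one analytic function on $0<\operatorname{Re}z<2$.

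**The channels $\mathcal F_t$.** Along a subsequence, the sum in Eq. (B3) tends to zero for almost every $t$. On the right edge, $\sum_i(P_iY)^\dagger(P_iY)=\omega$ and $X^\dagger X=\rho$. Passing to the limit gives

$$\sum_iM_i^\circ(1+it)^\dagger\rho\,M_i^\circ(1+it)=\omega.$$

Take the trace. Since $\rho>0$ and $\sum_iM_i^\circ M_i^{\circ\dagger}\le\mathbb 1$, it follows that $\sum_iM_i^\circ M_i^{\circ\dagger}=\mathbb 1$. Both identities extend to all $t$ by continuity. This proves statement 1.

**The estimates.** Let $\mu$ be pure. The two channels compared in Eq. (11) have Stinespring isometries

$$V_1=\sum_iP_i(1-it)(\mathbb 1\otimes|\mu\rangle)\otimes|i\rangle,\qquad V_2=\sum_i\sqrt\rho\,M_i^\circ(1+it)\,\omega^{-1/2}\otimes|\mu\rangle\otimes|i\rangle.$$

Lemma 2 says that $\int\beta(t)\|(V_1-V_2)\sqrt\omega\|_2^2\,dt\le\varepsilon$.

The outputs of the two channels on $\omega$ differ in trace norm by at most $2\|(V_1-V_2)\sqrt\omega\|_2$, and the second output is $\rho\otimes\mu$. Their diamond distance is at most

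$$2\|V_1-V_2\|_\infty\le2\|\omega^{-1/2}\|_\infty\|(V_1-V_2)\sqrt\omega\|_2.$$

This proves Eqs. (10) and (11). For mixed $\mu$, purify it and then trace out the purifying system.

For statement 3, let $\delta_m\to0$ be positive numbers whose cubes bound the gaps. By Eq. (11), some $t_m$ with $|t_m|\le\delta_m$ makes the squared diamond distance $O(\delta_m^2)$. Continuity of $\mathcal F_t$ at $t=0$ gives Eq. (12). ∎

### 2. Proof for Corollary 1

If $\gamma$ attains $\Sigma$, Lemma 2 gives $M^\circ=M^\gamma$ on the right edge, and hence everywhere. In particular, $M^\gamma$ is admissible. Equation (10) and continuity give $\hat{\mathcal E}^t_\gamma[\omega]=\rho$ for all $t$. Moreover,

$$M_i^\gamma(1)^\dagger=\sqrt\omega\,\sigma^{-1/2}K_i\sqrt\gamma\,\rho^{-1/2},$$

which are the Kraus operators of the inference-consistent bridge.

Conversely, suppose that $M^\gamma$ is admissible. For this path, the function $G$ in Lemma 2 is identically one. Since $M^\gamma$ is entire and $T(M^\gamma(0))=G(0)=1$, its cost is finite. The proof of Lemma 2 then gives $J(M^\gamma)=c(\gamma)$, so $\gamma$ is optimal. ∎

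### 3. Proof for Corollary 2

The choice $\gamma=\rho$ gives the lower bound. If $\omega=\mathcal E[\rho]$, data processing shows that this choice is optimal, and Corollary 1 gives $\mathcal F=\mathcal E$.

Additivity follows from Lemma 1. When the values are finite, products of maximizing sequences are therefore maximizing. Their functions $L^m$ factorize, so the minimizer factorizes by Eq. (D1).

For continuity, operator monotonicity of the logarithm shows that $\bar c$ decreases when $\mathcal E$ increases in the completely positive order. Also, $\bar c_{\lambda\mathcal E}=\bar c_{\mathcal E}-\log\lambda$. If the Choi matrix is positive definite, all sufficiently close channels lie between $e^{-\delta}\mathcal E$ and $e^\delta\mathcal E$. Thus $\bar c$ is continuous in $\mathcal E$, uniformly in the states. As a function of $(\rho,\omega)$ it is finite and convex, and hence continuous on full-rank pairs.

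Along a convergent sequence of such problems, choose convergent Kraus operators using the square roots of the Choi matrices. The minimizers are uniformly bounded on $0<\operatorname{Re}z<2$, by the bounds in Section D 1. As in Section C 3, every limit point is admissible for the limiting problem and has $J\le\bar c$. By uniqueness it is that problem's minimizer. Evaluation at $z=1$ proves continuity of $\mathcal F$. ∎

## Appendix E: Proof for Theorem 3

### 1. A sharp threshold for $\phi_n$

We work in the generality of Appendices A–C. If $r<\bar c$, Eq. (C4) provides a $\theta$ with $Q_\theta<1-\theta r/2\le e^{-\theta r/2}$. By Eq. (C3), $\phi_n(r)$ decays exponentially.

Now let $r>\bar c$. Suppose, for a contradiction, that $\phi_n(r)\le1-2\epsilon$ for some $\epsilon>0$ and infinitely many $n$. With $H_2$ the binary entropy, choose $\eta\in(0,\frac12)$ so small that

$$\xi:=e^{H_2(\eta)}\,2^\eta(1-\epsilon)^{1-\eta}<1.$$

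Next choose $s<\bar c$ such that $r':=\eta r+(1-\eta)s>\bar c$. Along our sequence of $n$, Eq. (C2) gives two decompositions $T^{\otimes n}=U+V=U'+V'$ with

$$N_0^*(U)\le1-2\epsilon,\quad N_1^*(V)\le e^{-nr/2},\qquad N_0^*(U')\to0,\quad N_1^*(V')\le e^{-ns/2}.$$

Set $Z=V'-V=U-U'$. For large $n$,

$$N_0^*(Z)\le1-\epsilon,\qquad N_1^*(Z)\le2e^{-ns/2},\qquad N_0^*(V)\le2.$$

Fix $m$, and expand $V'^{\otimes m}=(Z+V)^{\otimes m}$ into words. Let $V''$ be the sum of the words with at least $\eta m$ factors $V$. By Eq. (C1),

$$N_1^*(V'')\le4^me^{-nmr'/2}.$$

There are at most $e^{mH_2(\eta)}$ other words, so their sum has $N_0^*$-norm at most $\xi^m$. In addition,

$$N_0^*\big(T^{\otimes nm}-V'^{\otimes m}\big)\le\big(1+N_0^*(U')\big)^m-1\to0\qquad(n\to\infty).$$

Fix $r''\in(\bar c,r')$. For large $n$, Lemma 3 applies on $nm$ copies to the decomposition $(T^{\otimes nm}-V'')+V''$, at rate $r''$. Letting $n\to\infty$ gives

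$$\bar c\ge r''-C_{r''}\,\xi^{m/2}.$$

Letting $m\to\infty$ contradicts $r''>\bar c$. Hence $\phi_n(r)\to1$.

### 2. Identifying the operational quantity

Apply this result to the problem $(\mathcal E^\dagger,\omega,\rho)$. Its threshold is $\Sigma$, by Eq. (A2). It remains to show that its $\phi_n(r)$ equals $f_n(r)$. We suppress the number of copies and write $\lambda=e^{nr}$.

Identify operators with vectors on doubled spaces, so that $\psi$ corresponds to $\sqrt\rho$. Let $|\varphi\rangle$, on $BB'$, correspond to $\sqrt\omega$. Let $\mathsf K=\sum_iK_i\otimes|i\rangle$ be the Stinespring isometry of $\mathcal E$.

A tuple for the reversed problem consists of operators $M_i:A\to B$. It defines an operator

$$\Lambda=\sum_i\langle i|\otimes\overline{M_i}:\ \mathbb C^k\otimes A'\to B',$$

and every operator between these spaces arises in this way. The adjoint of $\mathcal W_M$ is $X\mapsto\sum_iK_iXM_i^\dagger$, which corresponds to $\Lambda\mathsf K:AA'\to BB'$. Also $\|\Lambda\|_\infty=N_1(M)$. Therefore

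$$\phi_n(r)=\max\big\{|\langle\varphi|\Lambda\mathsf K|\psi\rangle|:\ \|\Lambda\mathsf K\|_\infty\le1,\ \|\Lambda\|_\infty^2\le\lambda\big\}.\tag{E1}$$

By the Radon–Nikodym theorem for completely positive maps [21], the maps dominated by $\lambda\,\mathcal E\otimes\operatorname{Tr}_{A'}$ are exactly

$$\mathcal G[\cdot]=\operatorname{Tr}_{\mathbb C^k\otimes A'}\big[H\,\mathsf K\cdot\mathsf K^\dagger\big],\qquad0\le H\le\lambda,$$

with $H$ acting on $\mathbb C^k\otimes A'$. Such a map is trace-non-increasing exactly when $\|H^{1/2}\mathsf K\|_\infty\le1$. Uhlmann's theorem gives

$$\operatorname{Fid}(\mathcal G[\psi],\omega)=\max_O|\langle\varphi|OH^{1/2}\mathsf K|\psi\rangle|,$$

where $O$ ranges over contractions from $\mathbb C^k\otimes A'$ to $B'$.

Given $H$ and $O$, the operator $\Lambda=OH^{1/2}$ is feasible in Eq. (E1). Conversely, given a feasible $\Lambda$, take $H=\Lambda^\dagger\Lambda$ and let $O$ be its polar factor. Thus $f_n(r)=\phi_n(r)$. ∎
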